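# Sparse Huber Regression over Networks with Corrupted Agents: The Optimal Polynomial-Time Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huber regression estimates a sparse linear model at the Gaussian rate under heavy-tailed, asymmetric and heteroscedastic noise, even when the data are spread over a network. We determine what remains possible when some agents also hold corrupted data. Let $m$ agents share $N$ samples with sub-Gaussian covariates, an $s$-sparse coefficient vector and noise variance $\sigma^2$, and let the datasets of $t$ agents be replaced arbitrarily. Up to logarithmic factors, the best squared error attainable in polynomial time is**

$$\frac{\sigma^2}{N}\Big(s+t+\frac{st}{\sqrt m}+(st)^{2/3}\Big),$$

**whereas $\sigma^2(s+t)/N$ is attainable without a time limit. The upper bound is unconditional and is achieved on every connected network. The lower bound assumes the $k$-part bipartite planted clique conjecture and applies even to pooled data. The term $(st)^{2/3}$ is a new computational barrier, whose relative cost does not shrink as samples or agents are added. It is absent when the noise is conditionally symmetric or independent of the covariates. The characterization extends to noise with only $p$ moments, $1<p\le2$.**

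***Index Terms*—Distributed estimation, sparse regression, Huber loss, asymmetric noise, adversarial outliers, computational lower bounds.**

## I. Introduction

Sparse linear regression is the standard way to fit a model with more variables than samples. With $N$ samples, $d$ variables, $s$ nonzero coefficients and Gaussian noise of variance $\sigma^2$, the Lasso [1] has squared error of order $\sigma^2s\log d/N$. Real data depart from this model in two ways: the noise has heavy tails, and some records are wrong.

Heavy tails are handled by the Huber loss [2]. If the noise is asymmetric and its law depends on the covariates, a fixed robustification parameter biases the estimate. Fan, Li and Wang [3] showed that letting the parameter grow with $N$ restores the Gaussian rate under a second-moment condition. Fewer than two moments are treated in [4].

Wrong records have mostly been studied separately. With $t$ arbitrary outliers, median-of-means estimators attain squared error of order $\sigma^2(s\log d+t)/N$, without a polynomial running-time guarantee [5]. Coordinatewise methods are efficient, but with finite variance they give $\sigma^2s(\log d+t)/N$; see [6], [7]. Semidefinite methods do better when the noise is independent of the covariates [8]–[10]. For light-tailed designs and an outlier fraction $\epsilon$, they reach error $O(\sigma\sqrt\epsilon)$ from about $s^2+s/\epsilon$ samples [10]. Heavy-tailed sparse means are treated in [11] under a fourth-moment condition on the coordinates. The computational lower bounds of [12], [13] concern Gaussian models. The one in [13] amounts to a squared error of $\sigma^2st/N^{3/2}$, which is dominated by $\sigma^2s/N$ once $N\ge t^2$.

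Both problems arise when data are collected at many sites. Huber regression has been distributed in the client-server architecture [14] and, by Xia, Wei and Zhao [15], over peer-to-peer networks. The latter work is motivated by both heavy tails and outliers in the local datasets, but its guarantees require every sample to follow the model. Byzantine-robust methods allow corrupted agents and commonly aggregate coordinate by coordinate [16]. The recent sparse analysis in [17] pays $st^2\log d/(mN)$ for $t$ corrupted agents out of $m$. It uses a third moment and about $s^2\log^2d$ samples per agent, and its bound has no term for the bias of the robust loss.

We ask how accurately an efficient method can estimate when the noise is as general as in [15] and some local datasets are corrupted. Our contributions are the following.

- We give a polynomial-time network algorithm with the rate stated in the abstract. It needs no lower bound on the local sample size and no initial estimate.
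- We prove a matching lower bound from a conjecture of Brennan and Bresler [13]. For large $N$ it holds with exactly standard Gaussian covariates.
- We show that the term $(st)^{2/3}$ disappears if the noise is conditionally symmetric, if it is independent of the covariates, or if running time is unrestricted. Thus the noise generality that costs nothing in [3], [15] has a polynomial price in the presence of outliers.

Section II sets up the problem, and Section III gives the rate without a time limit. Sections IV and V present the algorithm, Section VI presents the lower bound, and Section VII concludes. All proofs are in the appendices.

*Notation.* We write $\Lambda=\log d$. The norm $\|z\|_{(r)}$ is the Euclidean norm of the $r$ entries of $z$ that are largest in magnitude. The map $\mathcal H_k$ keeps the $k$ largest entries in magnitude and sets the others to zero. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and largest-entry norms. A random vector $z$ is $b$-sub-Gaussian if $\mathrm E e^{u^\top z}\le e^{b^2\|u\|_2^2/2}$ for all $u$. Constants $c,C,C_0,\dots$ depend only on the parameters $p,A_0,\beta_l,\beta_u$ below.

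## II. Background and Problem Setup

### A. Background

Each of $m$ agents draws $n$ samples, indexed by $\mathcal J_i$ for agent $i$. All $N=mn$ samples are independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where

$$y=x^\top\theta^\star+\varepsilon .$$

We work in the high-dimensional regime $N\le d$, with $d\ge3$.

**Definition 1.** The Huber score with parameter $\alpha>0$ is $\psi_\alpha(u)=\max\{-\alpha,\min\{u,\alpha\}\}$. The local score of agent $i$ is

$$g_i(\theta)=\sum_{j\in\mathcal J_i}\psi_\alpha(y_j-x_j^\top\theta)\,x_j .$$

This is $-n$ times the gradient of the local Huber loss used in [15].

### B. Problem setup

*a) Data generation:* For $p=2$, conditions (i) and (ii) below are the distributional conditions of [15].

**Assumption 1.** Fix $p\in(1,2]$.

(i) $x$ is $A_0$-sub-Gaussian, and $\Sigma=\mathrm E xx^\top$ satisfies $\beta_lI\preceq\Sigma\preceq\beta_uI$ with $\beta_l>0$.

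(ii) $\mathrm E(\varepsilon\mid x)=0$ and $\mathrm E\big[\mathrm E(|\varepsilon|^p\mid x)^2\big]\le\sigma^{2p}$.

(iii) $\theta^\star$ is $s$-sparse and $\|\theta^\star\|_2\le R$, where $\sigma\le R\le\sigma e^d$.

*b) Corruption:* Both covariates and responses may be corrupted.

**Assumption 2.** A possibly randomized adversary sees the model and all samples. It then replaces the datasets of at most $t\le m/4$ agents.

*c) Network:* The communication graph is connected, and agents run the protocol on whatever data they hold. The scalar parameters in Assumptions 1 and 2 are known. The matrix $\Sigma$ and the noise law are not.

*d) Hardness:* The lower bounds concern sequences of problems with $d\to\infty$.

**Assumption 3.** We have $s=o(\sqrt d)$ and $\min\{s,m\}\ge d^{\Omega(1)}$. Also $\beta_l\le1$, $\beta_u\ge2$ and $A_0^2\ge2$.

**Conjecture 1** ($k$-part bipartite planted clique [13, Conjecture 2.3])**.** Consider a binary matrix with $d$ columns and $k_0b$ rows, the rows being divided into $k_0$ known blocks of size $b$. Under the null hypothesis the entries are independent fair bits. Under the alternative, one uniform row from each block and a uniform set $S$ of $s$ columns are chosen, and the entries where they meet are set to one. Suppose that $d$ and $k_0b$ are polynomially related, $k_0=o(\sqrt{k_0b})$ and $s=o(\sqrt d)$. Then no randomized polynomial-time test has two error probabilities whose sum has limit superior below one.

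Algorithms may use real arithmetic and draw Gaussian and uniform variables.

### C. Theoretical roadmap

Define

$$K=s+t+\frac{st}{\sqrt m}+(st)^{2/3},\qquad \bar K=(s+t)\Lambda+\frac{st\Lambda^3}{\sqrt m}+(st)^{2/3}\Lambda^2 .$$

An estimator *attains error $E$* if $\|\hat\theta-\theta^\star\|_2\le E$ with probability at least $2/3$ for every model and adversary satisfying Assumptions 1 and 2. Up to logarithms, Theorem 1 shows that the best error is $\sigma((s+t)/N)^{1-1/p}$. Theorem 2 is a deterministic aggregation bound. Theorems 3 and 4 are the main results: in polynomial time, the best error is $\sigma(K/N)^{1-1/p}$, again up to logarithms.

## III. Statistical Guarantees

**Theorem 1** (Rate without a time limit)**.**

(a) If $N\ge C_0(s+t)\Lambda$, then under Assumptions 1 and 2 some estimator satisfies, with probability at least $1-C/d$,

$$\|\hat\theta-\theta^\star\|_2\le C\sigma\big((s+t)\Lambda/N\big)^{1-1/p}.$$

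(b) If Assumption 3 holds and $s+t\le N$, then for large $d$ no estimator attains error $\sigma\Lambda^{-7}((s+t)/N)^{1-1/p}$.

Theorem 1 serves as a benchmark. For $p=2$ and $n=1$ this rate is familiar [5], and the proof of (a) uses the resilience argument of [18].

## IV. Warm-Up: Robust Aggregation of Scores

For an integer $r$, let

$$\mathcal M=\Big\{M\succeq0:\ \operatorname{tr}M\le1,\ \sum_{a,b}|M_{ab}|\le r\Big\}$$

be the relaxation of sparse principal components introduced in [19]. It contains $uu^\top$ for every $r$-sparse unit vector $u$. For a matrix $G$ with rows $g_i^\top$, put

$$\|G\|_{\mathcal M}=\max_{M\in\mathcal M}\Big(\sum_ig_i^\top Mg_i\Big)^{1/2}.$$

This is a norm, and $\|G\|_{\mathcal M}\le\|G\|_F$. Algorithm 1 is the standard downweighting filter [20], used with this relaxation as in [8], [9].

> **Algorithm 1** Filter
>
> **Input:** $g_1,\dots,g_m$, $t$, $r$. Set $w_i=1$ for all $i$.
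>
> **While** $\sum_iw_i\ge m-2t$ **do**
>
> 1. Compute $\bar g=\sum_iw_ig_i/\sum_iw_i$.
> 2. Choose $M\in\mathcal M$ maximizing $\Phi=\sum_iw_ie_i$, where $e_i=(g_i-\bar g)^\top M(g_i-\bar g)$.
> 3. Record $(\bar g,\Phi)$. If $\Phi=0$, leave the loop.
> 4. Replace each $w_i$ by $w_i\big(1-e_i/\max_{j:w_j>0}e_j\big)$.
>
> **Output:** the recorded $\bar g$ with the smallest $\Phi$.

**Theorem 2.** Let $t\le m/4$. Suppose that $\|\sum_i(g_i^\circ-\mu^\circ)\|_{(r)}\le A$ and that the matrix with rows $(g_i^\circ-\mu^\circ)^\top$ has $\mathcal M$-norm at most $B$. If $g_i=g_i^\circ$ for all but at most $t$ indices, then Algorithm 1 makes at most $2t+1$ passes, and its output satisfies

$$\|\hat g-\mu^\circ\|_{(r)}\le4(A+5\sqrt t\,B)/m .$$

Solving each semidefinite program to within a factor of two changes only the constant, so the filter runs in polynomial time.

## V. Decentralized Sparse Robust Regression with Corrupted Agents

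### A. Optimization algorithm

Let $\kappa=\beta_u/\beta_l$, $\gamma=1-1/(4\kappa)$, $k=(1+\lceil4\kappa^2\rceil)s$ and $r=k+s$. Algorithm 2 combines hard thresholding [21] with robust gradients, following [9]. Its parameter $H$ controls roughly how many residuals may be clipped.

> **Algorithm 2** Filtered Huber Thresholding
>
> **Input:** $H$, $T=\lceil4\kappa\log(RN/\sigma)\rceil$, $\theta^0=0$.
>
> **For** $\tau=0,\dots,T-1$ **do**
>
> 1. Set $\rho_\tau=\sigma+\gamma^\tau R$ and $\alpha_\tau=\rho_\tau(N/H)^{1/p}$.
> 2. Each agent computes $g_i(\theta^\tau)$ with parameter $\alpha_\tau$.
> 3. Apply Algorithm 1 to these vectors, obtaining $\hat g$.
> 4. Set $\theta^{\tau+1}=\mathcal H_k\big(\theta^\tau+\hat g/(n\beta_u)\big)$.
>
> **Output:** $\theta^T$.

A pass of the filter needs only $\sum w_i$, $\sum w_ig_i$, $\sum w_ig_ig_i^\top$ and one maximum. These can be accumulated along a spanning tree, so the algorithm runs on any connected graph. We do not try to minimize communication.

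### B. Statistical and computational guarantees

**Theorem 3** (Polynomial-time upper bound)**.** Suppose that Assumptions 1 and 2 hold and $N\ge C_0\bar K$. Run Algorithm 2 with $H=\bar K$. With probability at least $1-C/d$, for all $\tau\le T$,

$$\|\theta^\tau-\theta^\star\|_2\le\underbrace{\gamma^\tau R}_{\text{optimization error}}+\underbrace{C\sigma(\bar K/N)^{1-1/p}}_{\text{statistical error}} .$$

At $\tau=T$ the first term is at most $\sigma/N$. For $t=0$ and $p=2$ we recover the rate $\sigma\sqrt{s\log d/N}$ of [3], [15].

The exponent $2/3$ comes from a trade-off. In units of $\sigma^2/N$, with $p=2$, clipping creates a squared bias of order $H$. However, the variance of the clipped scores may be carried by only $H$ samples. The relaxation can then overestimate that variance by a factor $s/\sqrt H$, which lets the adversary add $st/\sqrt H$ to the squared error. The sum $H+st/\sqrt H$ is smallest at $H\asymp(st)^{2/3}$. Without the bias, this trade-off disappears.

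**Corollary 1** (Symmetric or independent noise)**.** Suppose that Assumptions 1 and 2 hold and that $\varepsilon$ is either symmetric given $x$ or independent of $x$. Let $K_1=(s+t)\Lambda+st\Lambda^3/\sqrt m$ and $N\ge C_0K_1$. With $H=c_1N$ for a small constant $c_1$, the conclusion of Theorem 3 holds with statistical error $C\sigma\sqrt{K_1/N}$.

### C. Discussion of other corruption models

Suppose that $t$ individual samples are corrupted and that the local sample sizes are arbitrary. Treat each sample as an agent, so that $m=N$. When $N\ge(st)^{2/3}\Lambda^2$, the middle term of $\bar K$ is at most the last one. The rate is then governed by $s+t+(st)^{2/3}$.

The proof never uses how the corrupted scores are produced. If a trusted server collects the $g_i$, Theorem 3 therefore also covers $t$ Byzantine agents that send arbitrary messages.

## VI. Computational Lower Bound

**Theorem 4** (Polynomial-time lower bound)**.** Assume Conjecture 1. Along any sequence of parameters satisfying Assumption 3 and $K\le N$, no randomized polynomial-time estimator attains error

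$$\sigma\Lambda^{-7}(K/N)^{1-1/p}$$

for all large $d$, even with access to all the data. This remains true for models with $\mathrm E(|\varepsilon|^p\mid x)\le\sigma^p$ almost surely. If $N\ge K^2$, one may further require $x\sim\mathcal N(0,I)$.

For $p=2$, and ignoring logarithms, the results have three consequences.

- Efficient methods keep the outlier-free rate exactly when $t\lesssim\sqrt{\min\{s,m\}}$. Unrestricted methods keep it for $t\lesssim\min\{s,m\}$.
- Let $t=s$ and $m\ge s^2$. The best efficient squared error is $\sigma^2s^{4/3}/N$, while the minimax squared error is $\sigma^2s/N$. The ratio does not depend on $N$. With symmetric or independent noise, $\sigma^2s/N$ is efficiently attainable.
- Let $n=1$ and $t=\epsilon N$. Reaching error $O(\sigma\sqrt\epsilon)$ efficiently requires $N\gtrsim s^2/\epsilon$, whereas $s^2+s/\epsilon$ suffices for independent noise [10].

In the hard model, all but about $K$ responses are zero, whatever the value of $N$. Rare large values are the usual device in heavy-tailed lower bounds [22], and the corrupted agents hide the signal as in the imbalanced mixtures of [13]. The new difficulty is the requirement $\mathrm E(\varepsilon\mid x)=0$. The reduction can only add multiples of the hidden vector to Gaussian rows, and a fixed multiple gives a nonlinear regression function. We use a random multiple, whose law is built from a deconvolution kernel (cf. [23]) so that the regression function is linear up to a negligible error.

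## VII. Conclusion

We have determined the polynomial-time rate of sparse regression over a network with corrupted agents, under the heavy-tailed noise model for which Huber regression was designed. When the asymmetry of the noise can depend on the covariates, $t$ corrupted agents cost an efficient method at least as much as $(st)^{2/3}$ of them cost an unrestricted one. The bounds match up to logarithmic factors, and the computational lower bound depends on Conjecture 1.

## Appendix A: Proofs of the Upper Bounds

### A. Proof of Theorem 2

Every pass that reaches line 4 sets a new weight to zero, so there are at most $2t+1$ passes. Translate so that $\mu^\circ=0$. Fix a set $\mathcal G$ of exactly $m-t$ indices with $g_i=g_i^\circ$, and let $\mathcal B$ be its complement. Write $W_{\mathcal G},W_{\mathcal B}$ for their total weights, and $|z|_M^2=z^\top Mz$. In every pass,

$$W_{\mathcal G}\,\bar g=\sum_{\mathcal G}w_ig_i+\sum_{\mathcal B}w_i(g_i-\bar g).\tag{1}$$

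*Step 1: some pass has $\Phi\le6B^2$.* Suppose that $\mathcal G$ has so far lost no more weight than $\mathcal B$, as is true initially. Then $\sum w_i\ge m-2t$ and $W_{\mathcal G}\ge m-2t+W_{\mathcal B}\ge3W_{\mathcal B}$. Let $\bar g_{\mathcal G}$ be the weighted mean over $\mathcal G$. By (1) and Cauchy–Schwarz, $W_{\mathcal G}^2|\bar g-\bar g_{\mathcal G}|_M^2\le W_{\mathcal B}\Phi$. Hence

$$\sum_{\mathcal G}w_ie_i=\sum_{\mathcal G}w_i|g_i-\bar g_{\mathcal G}|_M^2+W_{\mathcal G}|\bar g-\bar g_{\mathcal G}|_M^2\le B^2+\Phi/3 .$$

If $\Phi>6B^2$, this is less than $\Phi/2$, so the pass removes less weight from $\mathcal G$ than from $\mathcal B$. If that happened in every pass, the loop would never end.

*Step 2: accuracy.* The selected pass has $\Phi\le6B^2$ and $W_{\mathcal G}\ge m-3t\ge m/4$. Let $u$ be an $r$-sparse unit vector. The numbers $c_i=1-w_i1\{i\in\mathcal G\}$ lie in $[0,1]$ and sum to at most $3t$. Thus

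$$\Big|\sum_{\mathcal G}w_iu^\top g_i\Big|\le A+\sum_ic_i|u^\top g_i^\circ|\le A+\sqrt{3t}\,B .$$

Also $|\sum_{\mathcal B}w_iu^\top(g_i-\bar g)|\le\sqrt{t\Phi}\le\sqrt{6t}\,B$. Substituting in (1) proves the claim. ∎

### B. Technical lemmas

**Lemma 1.** For every $z$, $\|\mathcal H_k(z)-\theta^\star\|_2\le(1+\frac1{2\kappa})\|z-\theta^\star\|_{(r)}$.

*Proof.* Let $I$ be the set of $k$ retained coordinates and $S$ the support of $\theta^\star$. Then $\mathcal H_k(z)-\theta^\star=(z-\theta^\star)_{I\cup S}-z_{S\setminus I}$. Each entry of $z_{S\setminus I}$ is no larger in magnitude than any of the at least $k-s$ entries of $z_{I\setminus S}=(z-\theta^\star)_{I\setminus S}$. Hence $\|z_{S\setminus I}\|_2\le\sqrt{s/(k-s)}\,\|z-\theta^\star\|_{(r)}$. ∎

For symmetric matrices $Y,Y_0$ and $M\in\mathcal M$,

$$\langle Y,M\rangle\le\|Y_0\|_2+r\|Y-Y_0\|_{\max}.\tag{2}$$

We also use Talagrand's comparison inequality [25, Sec. 8.6]. If $X$ is $1$-sub-Gaussian, $\Gamma$ is standard Gaussian, and $\mathcal T$ is bounded and symmetric, then with probability at least $1-2e^{-z}$,

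$$\sup_{u\in\mathcal T}\langle X,u\rangle\le C\Big(\mathrm E\sup_{u\in\mathcal T}\langle\Gamma,u\rangle+\sqrt z\sup_{u\in\mathcal T}\|u\|_2\Big).$$

**Lemma 2.** Let $G$ have independent rows, the $i$th being $b_i$-sub-Gaussian. For $z\ge s\Lambda$, with probability at least $1-2e^{-z}$,

$$\|G\|_{\mathcal M}^2\le C\sum_ib_i^2+Cz\Big(\sum_ib_i^4\Big)^{1/2}.$$

*Proof.* Delete rows with $b_i=0$ and let $D=\operatorname{diag}(b_i)$. Viewed as a vector, $X=D^{-1}G$ is $1$-sub-Gaussian. Moreover,

$$\|G\|_{\mathcal M}=\sup\{\langle X,DUM^{1/2}\rangle:\ \|U\|_F\le1,\ M\in\mathcal M\}.$$

The index set has radius at most $\max_i b_i\le(\sum_i b_i^4)^{1/4}$. For a standard Gaussian matrix $\Gamma$, every entry of $\Gamma^\top D^2\Gamma-(\sum_i b_i^2)I$ has sub-exponential norm at most $C(\sum_i b_i^4)^{1/2}$. By (2),

$$\mathrm E\|D\Gamma\|_{\mathcal M}^2\le\sum_i b_i^2+Cr\Lambda\Big(\sum_i b_i^4\Big)^{1/2}.$$

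Now apply the comparison inequality. ∎

For the next two lemmas, fix $\rho\ge\sigma$ and $H\in[s\Lambda,N]$, and put $\alpha=\rho(N/H)^{1/p}$. Since $p\le2$,

$$\rho^2N\le\alpha^2H.\tag{3}$$

Let $\mathcal D$ be the set of $r$-sparse $\Delta$ with $\|\Delta\|_2\le\rho$. Using the samples before corruption, define

$$\mu(\Delta)=\mathrm E\,\psi_\alpha(\varepsilon-x^\top\Delta)x,\qquad\tilde g_i(\Delta)=g_i(\theta^\star+\Delta)-n\mu(\Delta),$$

and let $G(\Delta)$ have rows $\tilde g_i(\Delta)^\top$. Call an event *likely* if it has probability at least $1-Cd^{-4}$.

The set $\mathcal D$ has a $\rho d^{-4}$-net of size $e^{Cs\Lambda}$. It is likely that $\max_j\|x_j\|_2^2\le Cd\Lambda$. On that event, moving $\Delta$ to the net changes the $N$ centered summands by at most $C\rho$ in total Euclidean norm, because $\psi_\alpha$ is $1$-Lipschitz. This error is absorbed by every bound below.

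**Lemma 3** (Bias and sums)**.**

(a) For $\Delta\in\mathcal D$, $\|\mu(\Delta)+\Sigma\Delta\|_2\le C\alpha H/N$. If $\mathrm E\psi_\alpha(\varepsilon)x=0$, then also $\|\mu(\Delta)+\Sigma\Delta\|_2\le C\|\Delta\|_2H/N$.

(b) Let $t'\in\{0,t\}$ and $H\ge(s+t')\Lambda$. It is likely that, for all $\Delta\in\mathcal D$ and all sets $I$ of at least $m-2t'$ agents,

$$\Big\|\sum_{i\in I}\tilde g_i(\Delta)\Big\|_{(r)}\le C\alpha\sqrt{H(s+t')\Lambda}.$$

*Proof.* Put $F=(|\varepsilon|+|x^\top\Delta|)^p/\alpha^p$. By Assumption 1, $\mathrm E(F\mid x)$ has $L^2$ norm at most $C\rho^p/\alpha^p=CH/N$. So for any function $f$,

$$\mathrm E\,F|f(x)|\le C(H/N)\|f(x)\|_{L^2}.\tag{4}$$

Pointwise, we have

$$|\psi_\alpha(\varepsilon-x^\top\Delta)-\varepsilon+x^\top\Delta|\le\alpha F,\qquad|\psi_\alpha(\varepsilon-x^\top\Delta)-\psi_\alpha(\varepsilon)+x^\top\Delta|\le|x^\top\Delta|F .$$

Indeed, both left sides vanish when $F\le1$, and they are at most $\alpha F^{1/p}$ and $|x^\top\Delta|$, respectively. Multiplying by $|x^\top u|$ for a unit vector $u$ and applying (4) gives (a).

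For integers $l\ge2$, (4) gives

$$\mathrm E|\psi_\alpha(\varepsilon-x^\top\Delta)\,x^\top u|^l\le C(H/N)(C\alpha\sqrt l)^l.\tag{5}$$

By Bernstein's inequality, a sum of $n'$ independent centered copies has magnitude at most

$$C\alpha\big(\sqrt{zHn'/N}+z\big)\tag{6}$$

with probability at least $1-2e^{-z}$. Take $z=C(s+t')\Lambda$. A union bound over the net of $\mathcal D$, a $1/2$-net of unit vectors on each support of size $r$, and the at most $(m+1)^{2t'}$ sets $I$ gives (b). ∎

The adversary can steer the iterates, so the next bound has to be uniform in $\Delta$.

**Lemma 4** (Uniform certificate)**.** It is likely that

$$\sup_{\Delta\in\mathcal D}\|G(\Delta)\|_{\mathcal M}^2\le C\alpha^2HV,\qquad V=\Lambda+s\Lambda^3\big(m^{-1/2}+H^{-1/2}\big).$$

*Proof.* Let $\vartheta=C_*\rho\sqrt\Lambda$ for a large constant $C_*$. Write

$$\psi_\alpha(\varepsilon_j-x_j^\top\Delta)=\psi_\alpha(\varepsilon_j)+a_j'+a_j'',\qquad a_j'=\psi_\alpha\big(\varepsilon_j-\psi_\vartheta(x_j^\top\Delta)\big)-\psi_\alpha(\varepsilon_j).$$

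This splits $G(\Delta)$ into three centered matrices $G_0+G'+G''$, which we bound separately.

*Step 1: the noise part.* The rows $h_i$ of $G_0$ do not depend on $\Delta$. By (5) and (6),

$$\Big\|\sum_i\mathrm Eh_ih_i^\top\Big\|_2\le C\alpha^2H,\qquad\mathrm Eh_{ia}^4\le C\alpha^4\Big(\frac Hm+\frac{H^2}{m^2}\Big),\qquad\|h_{ia}\|_{L^{2l}}\le C\alpha\big(\sqrt{lH/m}+l\big).$$

For independent centered $Y_i$ and $l\ge2$, the Rosenthal–Pinelis inequality [26] gives

$$\Big\|\sum_iY_i\Big\|_{L^l}\le C\sqrt l\Big(\sum_i\mathrm EY_i^2\Big)^{1/2}+Cl\Big(\sum_i\mathrm E|Y_i|^l\Big)^{1/l}.$$

Take $Y_i=h_{ia}h_{ib}-\mathrm Eh_{ia}h_{ib}$ and $l=\lceil6\Lambda\rceil$. Since $m^{1/l}\le e$, the right side is at most

$$C\alpha^2\Big(\sqrt{\Lambda H}+H\sqrt{\Lambda/m}+\Lambda^2H/m+\Lambda^3\Big)\le C\alpha^2H\Lambda^3\big(m^{-1/2}+H^{-1/2}\big).$$

By Markov's inequality, a union bound over the $d^2$ entries, and (2), it is likely that $\|G_0\|_{\mathcal M}^2\le C\alpha^2HV$.

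*Step 2: the bounded part.* Since $|a_j'|\le\vartheta$, the rows of $G'$ are independent and $C\vartheta\sqrt n$-sub-Gaussian for fixed $\Delta$. Also, $a'_j$ is $1$-Lipschitz in $x_j^\top\Delta$. Apply Lemma 2 with $z=Cs\Lambda$ at each point of the net. It is likely that, for all $\Delta\in\mathcal D$,

$$\|G'\|_{\mathcal M}^2\le C\rho^2N\Lambda\big(1+s\Lambda/\sqrt m\big)\le C\alpha^2HV,$$

where the last step uses (3).

*Step 3: the sparse remainder.* We have $a_j''=0$ unless $|x_j^\top\Delta|>\vartheta$, and always $|a_j''|\le\min\{2\alpha,|x_j^\top\Delta|\}$. For large $C_*$, sub-Gaussian tails give $\|\mathrm Ea_j''x_j\|_2\le C\rho/d$. Centering therefore contributes at most $C\rho$ to $\|G''\|_{\mathcal M}$.

For unit vectors $a\in\mathbb R^N$ and $u\in\mathbb R^d$, the sum $\sum_ja_jx_j^\top u$ is $A_0$-sub-Gaussian. A union bound over $1/4$-nets of $r$-sparse $a$ and $u$ makes it likely that

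$$\sum_{j\in\mathcal J}(x_j^\top\Delta)^2\le C_2\rho^2r\Lambda\quad\text{for all }|\mathcal J|\le r\text{ and }\Delta\in\mathcal D .$$

If $C_*^2\ge C_2$, this forces fewer than $r$ samples to have $|x_j^\top\Delta|>\vartheta$. Thus, for every $\Delta\in\mathcal D$, the vector $a''$ lies in the deterministic set

$$\mathcal A=\{a\in\mathbb R^N:\ a\text{ is }r\text{-sparse},\ \|a\|_\infty\le2\alpha,\ \|a\|_2^2\le C_2\rho^2r\Lambda\}.$$

For fixed $a\in\mathcal A$, the rows $\sum_{j\in\mathcal J_i}a_jx_j$ are independent and $b_i$-sub-Gaussian with $b_i^2=A_0^2\sum_{j\in\mathcal J_i}a_j^2\le Cn\alpha^2$. Hence $\sum_i b_i^2\le C\rho^2s\Lambda$ and $\sum_i b_i^4\le Cn\alpha^2\rho^2s\Lambda$.

The set $\mathcal A$ has a $\rho d^{-4}$-net of size $e^{Cs\Lambda}$, and passing to it again costs at most $C\rho$. By Lemma 2, it is likely that for all $\Delta\in\mathcal D$,

$$\|G''\|_{\mathcal M}^2\le C\rho^2s\Lambda+Cs\Lambda\,\alpha\rho\sqrt{ns\Lambda}\le C\alpha^2H\big(1+s\Lambda/\sqrt m\big).$$

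The last step uses $s\Lambda\le H$ and $\rho\sqrt n\le\alpha\sqrt{H/m}$, which follows from (3). The triangle inequality completes the proof. ∎

### C. Proofs of Theorem 3, Corollary 1 and Theorem 1(a)

The schedule $\rho_\tau$ is deterministic and $T\le Cd$. So with probability at least $1-C/d$, the likely events of Lemmas 3 and 4 hold in every iteration. Put $\Delta^\tau=\theta^\tau-\theta^\star$, which is $r$-sparse. By Lemma 1 and $\|I-\Sigma/\beta_u\|_2\le1-1/\kappa$,

$$\|\Delta^{\tau+1}\|_2\le\Big(1-\frac1{2\kappa}\Big)\|\Delta^\tau\|_2+C\|\hat g/n-\mu(\Delta^\tau)\|_{(r)}+C\|\mu(\Delta^\tau)+\Sigma\Delta^\tau\|_2.\tag{7}$$

If $\|\Delta^\tau\|_2\le\rho_\tau$, then Theorem 2, Lemma 3(b) with $t'=0$, and Lemma 4 give

$$\|\hat g/n-\mu(\Delta^\tau)\|_{(r)}\le\frac{C\alpha_\tau}N\sqrt{H(s\Lambda+tV)}.\tag{8}$$

*Theorem 3.* For $H=\bar K$ we have $st\Lambda^3/\sqrt H\le(st)^{2/3}\Lambda^2$, and so $s\Lambda+tV\le H$. Both error terms in (7) are then at most $C\alpha_\tau H/N=C\rho_\tau\omega$, where $\omega=(\bar K/N)^{1-1/p}$. In particular,

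$$\|\Delta^{\tau+1}\|_2\le\Big(1-\frac1{3\kappa}\Big)\|\Delta^\tau\|_2+C_1\omega\rho_\tau.\tag{9}$$

Choose $C_0$ so that $C_1\omega\le1/(12\kappa)$. Induction using (9) gives $\|\Delta^\tau\|_2\le\gamma^\tau R+3\kappa C_1\omega\sigma\le\rho_\tau$ for all $\tau\le T$.

*Corollary 1.* Under either hypothesis, $\mathrm E\psi_\alpha(\varepsilon)x=0$. By Lemma 3(a), the last term of (7) is at most $Cc_1\|\Delta^\tau\|_2\le\|\Delta^\tau\|_2/(6\kappa)$ for small $c_1$. Since $H\ge c_1m$, the right side of (8) is at most $C\rho_\tau\sqrt{K_1/N}$. Thus (9) holds with $\omega=\sqrt{K_1/N}$, and the same induction applies.

*Theorem 1(a).* Take $H=(s+t)\Lambda$ and replace the filter by the following search. Write $\bar g_I$ for the mean score over a set $I$ of agents. Among sets with $|I|=m-t$, choose one minimizing

$$\max_{I'\subseteq I,\ |I'|\ge m-2t}\|\bar g_{I'}-\bar g_I\|_{(r)},$$

and return $\hat g=\bar g_I$. By Lemma 3(b) with $t'=t$, every mean of at least $m-2t$ clean scores is within $E=C\alpha_\tau H/m$ of $n\mu(\Delta^\tau)$. The minimum is therefore at most $2E$. The chosen set contains at least $m-2t$ clean agents, so $\|\hat g-n\mu(\Delta^\tau)\|_{(r)}\le3E$. Hence (9) holds with $\omega=(H/N)^{1-1/p}$, and we conclude as before. ∎

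## Appendix B: Proofs of the Lower Bounds

Throughout, $d$ is large. For $q\in(0,1/2]$, put

$$\alpha=\sigma(8q)^{-1/p},\qquad\eta=\Lambda^{-4},\qquad\delta=\Lambda^{-6}.$$

For a set $S$ of $s$ coordinates, let $v=1_S/\sqrt s$. Let $Z,Z'$ be independent standard normal variables. Write $\varphi_b$ for the density of $\mathcal N(0,b)$, and $\varphi=\varphi_1$.

### A. Technical lemmas

Given a law $\nu$ on $\mathbb R$, define a law $Q_v$ of $(x,y)$ as follows.

- With probability $1-q$, set $y=0$ and draw $x\sim\mathcal N(0,I)$.
- With probability $q$ the sample is *active*. Independently draw a fair sign $\xi$, an amplitude $a\sim\nu$ and $g\sim\mathcal N(0,I)$. Set $y=\alpha\xi$ and $x=\xi(av+g)$.

Let $Q_0$ be the same law with $v=0$. It has a standard Gaussian design and satisfies Assumption 1 with $\theta^\star=0$ and $\mathrm E(|\varepsilon|^p\mid x)\le\sigma^p$.

**Lemma 5** (Linearization)**.** There is an efficiently samplable $\nu$, not depending on $v$, with the following properties.

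(a) Under $\nu$, $|a|$ has the law of $\eta|Z|$.

(b) There is a law $P_v$ satisfying Assumption 1 with $\theta^\star=\alpha q\delta v$ and $\mathrm E(|\varepsilon|^p\mid x)\le\sigma^p$, such that $\mathrm{TV}(P_v^{\otimes N},Q_v^{\otimes N})=o(1)$.

(c) If $Nq^2\le1$, then $P_v$ can be chosen with $x\sim\mathcal N(0,I)$.

*Proof. Step 1: a kernel.* Let

$$\mathsf k_0(b)=\frac{\sin(\Lambda b)}{\pi b}e^{-b^2/2},\qquad\mathsf k(a)=\eta^{-1}\mathsf k_0(a/\eta).$$

The factor $\sin(\Lambda b)/(\pi b)$ equals $\frac1{2\pi}\int_{-\Lambda}^\Lambda e^{izb}dz$, so its derivative is at most $\Lambda^2/(2\pi)$ in magnitude. Hence $|\mathsf k_0'|\le(\Lambda^2+2)\varphi/\sqrt{2\pi}$, and

$$|\mathsf k'|\le\frac{\Lambda^2}{2\eta}\varphi_{\eta^2}.\tag{10}$$

The Fourier transform of $\mathsf k$ at $z$ is $\mathrm P(|\eta z-Z|\le\Lambda)$. Fourier inversion and Cauchy–Schwarz give

$$\|\mathsf k'*\varphi-\varphi'\|_\infty\le\frac1{\sqrt{2\pi}}\mathrm E\big[|Z'|\,1\{|\eta Z'-Z|>\Lambda\}\big]\le e^{-\Lambda^2/8}.\tag{11}$$

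*Step 2: the amplitude law.* Define the odd function

$$h(a)=\delta\Big[-(1-q)\frac{\mathsf k'(a)}{\varphi_{\eta^2}(a)}+q(1+\eta^2)\frac a{\eta^2}1\{|a|\le\eta\Lambda\}\Big].$$

By (10), $|h|\le\delta\Lambda^2/\eta=1$. Let $\nu$ have density $(1+h)\varphi_{\eta^2}$. To sample it, draw $|a|=\eta|Z|$ and choose the positive sign with probability $(1+h(|a|))/2$. This proves (a).

Put $f=(1-q)\varphi+q\varphi_{1+\eta^2}$. We have $-\varphi'(u)=u\varphi(u)$. The convolution of $a\eta^{-2}\varphi_{\eta^2}(a)$ with $\varphi$ is $u\varphi_{1+\eta^2}(u)/(1+\eta^2)$. By (11) and a Gaussian tail bound for the truncation,

$$\big((h\varphi_{\eta^2})*\varphi\big)(u)=\delta uf(u)+\mathcal E(u),\qquad\|\mathcal E\|_\infty\le2e^{-\Lambda^2/8}.$$

Under $Q_v$, the component of $x$ orthogonal to $v$ is standard Gaussian and independent of $(u,y)$, where $u=x^\top v$. The pair $(u,y)$ has density $(1-q)\varphi(u)$ at $y=0$, and

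$$\frac q2\big[\varphi_{1+\eta^2}(u)\pm(\delta uf(u)+\mathcal E(u))\big]\quad\text{at }y=\pm\alpha .$$

In particular, $u$ has density exactly $f$.

*Step 3: the regression model.* Let $P_v$ have the same law of $x$. This is a mixture of $\mathcal N(0,I)$ and $\mathcal N(0,I+\eta^2vv^\top)$, so Assumption 1(i) holds. If $|u|>\Lambda$, set $y=\alpha q\delta u$. If $|u|\le\Lambda$, set

$$\mathrm P(y=\pm\alpha\mid x)=\frac q2\Big[\frac{\varphi_{1+\eta^2}(u)}{f(u)}\pm\delta u\Big],$$

and $y=0$ with the remaining probability. For $|u|\le\Lambda$ the ratio lies in $[1/2,2]$ and $\delta|u|\le1/2$, so these are valid probabilities.

In both cases $\mathrm E(y\mid x)=\alpha q\delta\,x^\top v$ exactly. Also $\mathrm E(|\varepsilon|^p\mid x)\le2^p\cdot2q\alpha^p\le\sigma^p$ and $\|\theta^\star\|_2\le\sigma\le R$. Finally,

$$\mathrm{TV}(P_v,Q_v)\le\mathrm P(|u|>\Lambda)+2\Lambda\|\mathcal E\|_\infty\le e^{-c\Lambda^2}.$$

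Since $N\le d$, this proves (b).

For (c), keep the conditional law of $y$ given $x$ and change the design to $\mathcal N(0,I)$. The per-sample divergence is

$$\chi^2(f\,\|\,\varphi)=q^2\big((1-\eta^4)^{-1/2}-1\big)\le q^2\eta^4 .$$

For $N$ samples it is at most $e^{Nq^2\eta^4}-1=o(1)$. ∎

The next lemma is a version of the reduction to imbalanced mixtures in [13], with a Gaussianization step as in [24]. We include a proof for the parameter range we need.

**Lemma 6.** Let $d^{\Omega(1)}\le L\le d$ and $\sqrt L\le t\le L$. Put

$$\epsilon_0=\frac t{2L},\qquad\lambda^2=\frac{st}{\Lambda^5L^{3/2}} .$$

Let $\zeta_1,\dots,\zeta_L$ be independent, each equal to $1$ with probability $1-\epsilon_0$ and to $-(1-\epsilon_0)/\epsilon_0$ otherwise. A polynomial-time map takes an instance of Conjecture 1 to vectors $z_1,\dots,z_L$ with the following laws, up to $o(1)$ in total variation.

- Under the null, they are independent $\mathcal N(0,I)$.
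- Under the alternative, given $S$, they are $z_i=\lambda\zeta_iv+g_i$, where the $g_i\sim\mathcal N(0,I)$ are independent of each other and of the $\zeta_i$.

*Proof.* Take $k_0=\lceil\sqrt L/\Lambda\rceil$ and $b=\lceil L/k_0\rceil\le2\Lambda\sqrt L$. These parameters meet the conditions of the conjecture.

Replace each entry $1$ by a draw from $\mathcal N(1/\Lambda,1)$. Replace each entry $0$ by a draw from the density proportional to $(2\varphi(z)-\varphi(z-1/\Lambda))_+$, obtained by rejection from $\varphi$. The discarded negative part is supported on $z>\Lambda\log2$ and has mass at most $e^{-c\Lambda^2}$. So a fair bit becomes $\mathcal N(0,1)$ up to that error. Up to a total error $o(1)$, each block is now a matrix $Y=\Gamma$ under the null. Under the alternative,

$$Y=\Lambda^{-1}\sqrt s\,e_\star v^\top+\Gamma,$$

where $\Gamma$ is standard Gaussian and $e_\star$ indicates the planted row.

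For each block, draw a $b\times b$ matrix $U$ of independent copies of $\zeta_1$. Its entries are centered, bounded by $1/\epsilon_0$, and have variance at most $1/\epsilon_0$. By the matrix Bernstein inequality [25, Sec. 5.4], with probability $1-o(1)$ all blocks satisfy

$$\|U\|_2^2\le C\big(b\Lambda/\epsilon_0+\Lambda^2/\epsilon_0^2\big)\le C\Lambda^2L^{3/2}/t .$$

Here we used $t\ge\sqrt L$. Then $\tilde U=\lambda\Lambda U/\sqrt s$ has $\|\tilde U\|_2^2\le C/\Lambda\le1$. With a fresh standard Gaussian matrix $\Gamma'$, output

$$\tilde UY+(I-\tilde U\tilde U^\top)^{1/2}\Gamma' .$$

Given $U$ and $e_\star$, this is a standard Gaussian matrix, shifted by $\lambda(Ue_\star)v^\top$ under the alternative. Since $e_\star$ is independent of $U$, the entries of $Ue_\star$ are independent copies of $\zeta_1$. Stack the blocks and keep the first $L$ rows. ∎

### B. Proofs of Theorem 1(b) and Theorem 4

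Let $J=\max\{st/\sqrt m,(st)^{2/3}\}$. For Theorem 4 take $q=\max\{s,t,J\}/(2N)$, which lies in $[K/(8N),1/2]$. The coefficient vector of $P_v$ has norm

$$\alpha q\delta=8^{-1/p}\sigma q^{1-1/p}\Lambda^{-6}\ge\tfrac18\sigma\Lambda^{-6}(K/N)^{1-1/p},$$

which exceeds twice the error in the statement. For Theorem 1(b), take $q=\max\{s,t\}/(2N)$; the same bound holds with $s+t$ in place of $K$.

Suppose an estimator attains the stated error. Comparing $\|\hat\theta\|_2$ with $\alpha q\delta/2$ then tests a sample from $Q_0$ against any admissible corruption of a sample from $P_v$. The sum of the two error probabilities is at most $2/3$. By Lemma 5(b), it is at most $2/3+o(1)$ with $Q_v$ in place of $P_v$. If $N\ge K^2$, then $Nq^2\le1$, so Lemma 5(c) gives the same conclusion for an estimator valid only under standard Gaussian designs. We now rule out such a test.

*a) The case $q=s/(2N)$.* Use no corruption and draw $S$ uniformly. Condition on the responses and on the vector $a$ of amplitudes, whose joint law is the same under both hypotheses. Since $\mathrm E\|a\|_2^2=s\eta^2/2$, we have $\|a\|_2^2\le s$ with probability $1-o(1)$. For an independent copy $S'$ of $S$, the second moment of the conditional likelihood ratio is then

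$$\mathrm E\exp\big(\|a\|_2^2|S\cap S'|/s\big)\le\mathrm Ee^{|S\cap S'|}\le\big(1+(e-1)s/d\big)^s=1+o(1).$$

The second inequality is the comparison of sampling without and with replacement. The two hypotheses are therefore at total variation distance $o(1)$.

*b) The case $q=t/(2N)$.* Here $t\ge s\to\infty$, so at most $t$ samples are active with probability $1-o(1)$. The adversary redraws their covariates from $\mathcal N(0,I)$. The result is within $o(1)$ of $Q_0^{\otimes N}$.

These two cases are unconditional and prove Theorem 1(b).

*c) The case $q=J/(2N)$.* Put $L_0=\min\{m,(st)^{2/3}\}$ and $L=\lfloor L_0\rfloor$. Then $J=st/\sqrt{L_0}\ge L_0$. From $J\ge s$ we get $t\ge\sqrt L$. We also have $t\le L$, because either $L_0=m$ or $L_0=J\ge t$. By Assumption 3, $L\ge d^{\Omega(1)}$. So Lemma 6 applies, with

$$\lambda^2\ge J/(\Lambda^5L).$$

Given $z_1,\dots,z_L$ from that lemma, we build a dataset for the network. Declare each sample active independently with probability $q$. Give each active sample a fair sign $\xi_j$ and an amplitude $a_j\sim\nu$. Let $a^{(i)}$ be the vector of amplitudes at agent $i$. Two facts hold with probability $1-o(1)$.

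1. At most $L$ agents have an active sample. This is trivial if $L_0=m$. Otherwise the expected number of active samples is $L_0/2$.
2. Every $\|a^{(i)}\|_2$ is at most $\lambda$. Indeed, $nq\le J/L$ and $J/L\ge1$, so every agent has at most $C\Lambda J/L$ active samples. By Lemma 5(a), $\max_ja_j^2\le C\eta^2\Lambda$. Hence $\|a^{(i)}\|_2^2\le CJ/(\Lambda^6L)\le\lambda^2$.

Abort if either fact fails. Otherwise, assign a distinct vector $z_i$ to each agent with an active sample, relabeling as needed. With $c_i=a^{(i)}/\lambda$ and a fresh standard Gaussian matrix $\Gamma_i$, form

$$X_i=c_iz_i^\top+(I-c_ic_i^\top)^{1/2}\Gamma_i .$$

For an active sample $j$, let $x_j$ be $\xi_j$ times the corresponding row of $X_i$, and let $y_j=\alpha\xi_j$. For every other sample, draw $x_j\sim\mathcal N(0,I)$ and set $y_j=0$.

Under the null, each $X_i$ is standard Gaussian, so the dataset is within $o(1)$ of $Q_0^{\otimes N}$. Under the alternative, $X_i$ is $\zeta_ia^{(i)}v^\top$ plus an independent standard Gaussian matrix. Replacing every $\zeta_i$ by $1$ would give a sample from $Q_v^{\otimes N}$. The dataset differs from that sample only at agents with $\zeta_i\ne1$. Their number is at most a binomial variable with mean $L\epsilon_0=t/2\to\infty$, and hence at most $t$ with probability $1-o(1)$.

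Thus, up to $o(1)$ in total variation, the dataset is an admissible corruption of $Q_v^{\otimes N}$. A polynomial-time estimator would give a polynomial-time test for the problem in Conjecture 1 whose error probabilities sum to at most $2/3+o(1)$.

If case a) or b) occurs for infinitely many $d$, the estimator fails unconditionally. Otherwise case c) holds for all large $d$, and the conjecture is contradicted. This proves Theorem 4. ∎
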